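\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Markov Decision Processes with Changing Rewards\\ and a Delayed Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online Markov decision processes (MDPs) in which the adversary who sets the rewards sees the decision maker's trajectory with a delay of $m$ periods. For a fixed communicating MDP whose policies mix, we show that the minimax regret is governed by one number, $\Lambda=\max\{\lambda,\rho^2\}$. Here $\lambda$ is the slowest rate of mixing inside a recurrent class of a deterministic policy, and $\rho$ is the slowest rate of absorption into such a class. Unless $\Lambda=0$, the minimax regret over $T$ periods is $\sqrt T+\Lambda^mT$ for every $m$, up to factors polylogarithmic in $T$. Our algorithm uses its later actions to cancel what the adversary learns from its earlier states. The standard algorithms, whose policies depend only on past rewards, can have regret $T^{1-\eps}$ where ours has regret $\tilde O(\sqrt T)$. If the benchmark's occupancy measures are bounded away from zero, a constant delay already permits regret $\tilde O(\sqrt T)$ in almost every MDP.
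\end{abstract}

\section{Introduction}

This paper concerns Markov decision processes (MDPs) whose rewards are set by an opponent who watches the decision maker. In the Online MDP problem \cite{ekm,yms}, the transition probabilities are fixed and known, a new reward function is chosen in each period, and performance is measured by the regret against the best stationary policy. Regret of order $\sqrt T$ is attainable against an \emph{oblivious} adversary, who fixes all rewards in advance.

One route to such bounds is online convex optimization over the polytope of occupancy measures \cite{zn,dgs,cwx}. The guarantees of online convex optimization remain valid when the adversary reacts to past play, and Rivera Cardoso, Wang and Xu \cite{cwx} formulate the Online MDP problem with an \emph{adaptive} adversary, who chooses the reward $r_t$ after seeing $s_1,a_1,\dots,s_t$. However, an occupancy measure only says where the decision maker is on average. An adversary who knows the actual state can punish it. Suppose there are two states, each transition is a fair coin flip, and $r_t$ is $-1$ at $s_t$ and $+1$ at the other state. Every algorithm earns $-T$, while an independent run of any policy earns $0$ in expectation. Thus the bound of \cite{cwx} cannot hold against this adversary; the proof of their Lemma 4 treats $r_t$ as independent of $s_t$. Yu, Mannor and Shimkin \cite{yms} had already observed that adaptivity can force linear regret.

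We ask \textbf{how old the adversary's information must be for low regret to be possible again}. We let the adversary see the trajectory with a delay of $m$ periods, like a competitor who sets prices from old inventory reports. One might expect the answer to be given by the mixing rate of the slowest stationary policy. The decision maker can do much better than that, because it knows what the adversary will see and has $m$ periods in which to make that observation useless.

\subsection{Main Results}

We associate with each MDP a number $\Lambda=\max\{\lambda,\rho^2\}\in[0,1]$, defined from its \emph{deterministic} policies alone (Definition~\ref{def:rate}). For $0<\Lambda<1$ we prove that the minimax regret is
\[
\tilde\Theta\big(\sqrt T+\Lambda^mT\big)\qquad\text{for every delay }m,
\]
with constants depending only on the transition probabilities (Theorem~\ref{thm:main}). Both bounds hold for each individual MDP. The critical delay for regret $\tilde O(\sqrt T)$ is therefore $\ln T/(2\ln(1/\Lambda))$. We also treat the two extreme cases. If $\Lambda=0$, a constant delay suffices. If $\Lambda=1$, the long-run regret per period is $\Theta(1/m)$ (Theorem~\ref{thm:ends}).

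A new kind of algorithm is needed. We show that algorithms whose policy is a function of the past rewards, such as \textsc{MDP-E} \cite{ekm} and \textsc{MDP-RFTL} \cite{cwx}, pay for the mixing rates of \emph{randomized} policies. Their regret can be $T^{1-\eps}$ when the minimax regret is $\tilde O(\sqrt T)$ (Theorem~\ref{thm:sep}).

Finally, we restrict the benchmark to the shrunk set of occupancy measures used in \cite{cwx}. Among MDPs with $\Lambda<1$, we characterize those in which a delay independent of $T$ then permits sublinear regret. Almost all MDPs do (Theorem~\ref{thm:const}).

\subsection{Related Work}

Upper bounds for Online MDPs without resets include \cite{ekm,yms,dgs,cwx}, and dynamic regret is studied in \cite{zlz}. The closest results on adaptive opponents are the impossibility example in \cite{yms} and the work of Mannor and Shimkin \cite{ms}, who replace the best policy in hindsight by a weaker, attainable benchmark. We are not aware of earlier regret bounds for MDPs between the extremes $m=0$ and $m=\infty$. As in \cite{cwx}, we evaluate the benchmark on the rewards that actually occurred. This differs from policy regret \cite{adt}, where the adversary also reacts to the benchmark.

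Hiding from an observer with a time lag goes back to discrete evasion games \cite{dubins}. Unpredictable control of MDPs has been studied with entropy or detection objectives \cite{hibbard,lkg}. Lifted Markov chains \cite{clp,ats} show that memory can accelerate mixing while preserving stationary flows. We use memory for a related purpose, but our transitions are only partly controllable, our target moves, and our observer knows the entire distant past.

We borrow several tools. The regret decomposition is adapted from \cite{ekm}, and Regularized Follow the Leader (RFTL) with a logarithmic barrier is from \cite{ahr}. Responding linearly to past noise is the idea behind disturbance feedback control \cite{gkm}. Reachable subspaces, cancellation in finitely many steps, and the eigenvector test for controllability are classical \cite{sontag}.

\section{Problem Formulation: Online MDP with a Delayed Adversary}

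Let $S$ and $A$ be finite sets of states and actions, each with at least two elements. Write $n=|S|$ and $X=S\times A$. The transition probabilities $P(s'|s,a)$ and the law of $s_1$ are known. In period $t$ the decision maker sees $s_t$, chooses $a_t$, earns $r_t(x_t)$ with $x_t=(s_t,a_t)$, and then sees the whole function $r_t:X\to[-1,1]$.

Let $\F_t$ be generated by $(s_1,a_1,\dots,a_{t-1},s_t)$, and let it be trivial for $t\le0$. An adversary has \emph{delay $m$} if each $r_t$ is $\F_{t-m}$-measurable. Delay $0$ is the model of \cite{cwx}, and delay $T$ is the oblivious model. A randomized adversary is a mixture of deterministic ones and is no stronger.

Let $\mu_t^\pi$ be the law of the state-action pair at time $t$ in an independent run of the stationary, possibly randomized, policy $\pi$. The regret and the minimax regret are
\[
R(T,\pi)=\E\sum_{t=1}^T\big[\langle\mu_t^\pi,r_t\rangle-r_t(x_t)\big],\qquad
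\Reg_m(T)=\inf_{\text{algorithm}}\ \sup_{\text{adversary of delay }m}\ \sup_\pi R(T,\pi).
\]

\section{Preliminaries}

Measures are row vectors and functions are column vectors. Inequalities between vectors are entrywise. We write $\|\cdot\|$ for the $\ell_1$ norm of a row vector and for the induced matrix norm, and $\pt_s$ for the point mass at $s$. We regard $P$ as an $X\times S$ matrix, and $B$ is the $X\times S$ matrix that takes state marginals. For $y\in\mathbb R^S$ and a policy $\pi$, put $(y\otimes\pi)(s,a)=y(s)\pi(a|s)$ and $yP^\pi=(y\otimes\pi)P$. The principal submatrix of $P^\pi$ on a set $U$ is $P^\pi_U$. The letters $c$ and $K$ denote positive constants that depend only on $P$ and may change from line to line. We assume the following throughout.

\begin{assumption}\label{ass}
The policy that chooses actions uniformly induces an irreducible aperiodic chain.
\end{assumption}

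The hypotheses of \cite{cwx} are stronger. They require that some occupancy measure have full support, and that every $P^\pi$ contract differences of distributions by a factor $e^{-1/\tau}$.

\subsection{Occupancy Measures and the Hiding Rate}

The set of occupancy measures is $\Delta_M=\{\mu\in\mathbb R^X:\mu\ge0,\ \mu\one=1,\ \mu P=\mu B\}$. A \emph{recurrent pair} $(d,C)$ consists of a deterministic policy $d$ and a recurrent class $C$ of $P^d$. Every vertex of $\Delta_M$ is the stationary state-action law of a recurrent pair \cite{puterman}.

\begin{definition}\label{def:rate}
Over all recurrent pairs $(d,C)$, let $\lambda$ be the largest modulus of an eigenvalue of $P^d_C$ other than $1$, and let $\rho$ be the largest spectral radius of $P^d_{S\setminus C}$. Empty maxima are zero. The \emph{hiding rate} of the MDP is $\Lambda=\max\{\lambda,\rho^2\}$.
\end{definition}

We have $\Lambda<1$ exactly when every policy converges to a unique stationary distribution (see Lemma~\ref{lem:mix}). In that case $\nu^\pi$ denotes this distribution and $\mu^\pi=\nu^\pi\otimes\pi$. The hypotheses of \cite{cwx} give $\Lambda\le e^{-1/\tau}$.

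As an example, let $S=\{0,1\}$ and $0<p<1$. The next state is $1$ with probability $p$, except that one action at state $0$ keeps the process there. Then $\lambda=0$ and $\rho=p$. The hiding rate $p^2$ is not an eigenvalue of any deterministic policy.

\section{A Near Optimal Algorithm for Every Delay}\label{sec:alg}

Call $p_t=\Pr(x_t=\cdot\mid\F_{t-m})$ the adversary's \emph{forecast}. Since $r_t$ is $\F_{t-m}$-measurable,
\begin{equation}\label{eq:forecast}
\E\,r_t(x_t)=\E\langle p_t,r_t\rangle .
\end{equation}
Our algorithm chooses target occupancy measures and then tries to make the forecasts match them. Assume $\Lambda<1$. Put $\gamma=\sqrt\Lambda$ if $\Lambda>0$, and $\gamma=1/2$ otherwise, so that $\lambda\le\gamma^2$ and $\rho\le\gamma$. With the constant $L_0$ of Lemma~\ref{lem:mix}, let
\[
L=L_0\lceil12n^2(2n+4)\ln m\rceil,\qquad J=m-n.
\]
We use the algorithm for $m\ge m_0$, where $m_0$ is a large constant. In particular $\max\{L,n\}\le m/2$.

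\paragraph{Targets.} Let $\mathcal D=\Delta_M$ (Section~\ref{sec:const} uses a smaller set). The targets are given by RFTL:
\begin{equation}\label{eq:rftl}
\mu_t=\arg\max_{\mu\in\mathcal D}\ \eta\sum_{i<t-m}\langle\mu,r_i\rangle+\sum_{x\in X}\ln\mu(x).
\end{equation}
Write $\mu_t=\nu_t\otimes\pi_t$. The target $\mu_{u+m}$ is available at the start of period $u$.

\paragraph{Epochs.} Time is divided into epochs of $D$ periods. Let $\bar\mu=\bar\nu\otimes\bar\pi$ be the first target of an epoch. By Carath\'eodory's theorem, $\bar\mu=\sum_i\alpha_i\mu^{(i)}$ is a convex combination of at most $|X|$ vertices, which come from recurrent pairs $(d_i,C_i)$. Let $\alpha_1$ be the largest weight, and define
\[
I=\{i:\alpha_i\ge\gamma^{m-L}/|X|\},\qquad E=\bigcup_{i\in I}\operatorname{supp}\mu^{(i)},\qquad C=\bigcup_{i\in I}C_i .
\]
Then $1\in I$, pairs in $E$ lead only to states in $C$, and
\begin{equation}\label{eq:heavy}
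\bar\mu\ge c\ \text{ on }\operatorname{supp}\mu^{(1)},\qquad \bar\mu\ge c\gamma^{m-L}\ \text{ on }E,\qquad \bar\mu(X\setminus E)\le\gamma^{m-L}.
\end{equation}
Choose a deterministic policy $d$ that agrees with $d_1$ on $C_1$ and has $(s,d(s))\in E$ for $s\in C$. Put
\[
Q=P^d,\qquad b_{(s,a)}=P(\cdot|s,a)-P(\cdot|s,d(s)),\qquad W=\operatorname{span}\{b_xQ^k:x\in E,\ k\ge0\}.
\]
The space $W$ is invariant under $Q$ and consists of zero-sum vectors supported on $C$. By the Cayley--Hamilton theorem, the powers $k<n$ suffice to span it. Also, for $x\in E$ we have $b_x=gP$ for some $g$ supported on $E$ with $gB=0$. Hence there are linear maps $G_0,\dots,G_{n-1}$ from $\mathbb R^S$ to $\{g\in\mathbb R^X:\operatorname{supp}g\subseteq E,\ gB=0\}$ such that
\begin{equation}\label{eq:cancel}
wQ^n+\sum_{k<n}wG_kPQ^{n-1-k}=0\qquad\text{for all }w\in W.
\end{equation}
Indeed, we can solve \eqref{eq:cancel} on a basis of $W$ and extend linearly. We fix one choice for each of the finitely many possible $(E,d)$, so $\|G_k\|\le K$.

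\paragraph{Plans.} In period $u$ the algorithm holds a \emph{plan}. It consists of policies $\sigma_{t|u}$ for $u\le t\le u+m$ and the distributions they generate:
\begin{equation}\label{eq:plan}
y_{u|u}=\pt_{s_u},\qquad q_{t|u}=y_{t|u}\otimes\sigma_{t|u},\qquad y_{t+1|u}=q_{t|u}P.
\end{equation}
The next state produces the \emph{innovation} $\zeta_0=\pt_{s_{u+1}}-q_{u|u}P$. For $0\le j<m$, let $\tilde\sigma_j$ be the policy equal to $d$ on $Z_j$ and to $\sigma_{u+1+j|u}$ elsewhere, where
\[
Z_j=\emptyset\ \ (j<L),\qquad Z_j=C_1\ \ (L\le j<J),\qquad Z_j=C\ \ (J\le j<m).
\]
The \emph{response} to the innovation is defined by
\begin{equation}\label{eq:response}
\xi_j=\begin{cases}\zeta_j\otimes\tilde\sigma_j,&j<J,\\ \zeta_j\otimes\tilde\sigma_j+\zeta_JG_{j-J},&j\ge J,\end{cases}
\qquad\qquad \zeta_{j+1}=\xi_jP.
\end{equation}
Algorithm~\ref{alg} adds the response to the plan. Lemma~\ref{lem:valid} shows that the result is again a plan.

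\begin{algorithm}[ht]
\caption{(\textsc{Hidden-RFTL})}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} delay $m$, set $\mathcal D$, parameters $D=\max\{m,\lceil\sqrt{T/\ln T}\rceil\}$ and $\eta=1/(8mD)$
\FOR{each epoch, with its periods renumbered from $1$ (the targets \eqref{eq:rftl} are not restarted)}
\STATE compute $C_1,C,d,G_0,\dots,G_{n-1}$ from $\bar\mu$; set $\sigma_{t|1}=\pi_t$ for $1\le t\le m+1$
\FOR{each period $u$ of the epoch}
\STATE play $a_u\sim\sigma_{u|u}(\cdot|s_u)$; observe $r_u$ and $s_{u+1}$; compute the response \eqref{eq:response}
\STATE for $0\le j<m$, set $q_{u+1+j|u+1}=q_{u+1+j|u}+\xi_j$
\STATE on $Z_j$, obtain $\sigma_{u+1+j|u+1}$ by normalizing $q_{u+1+j|u+1}$; elsewhere keep the old policy
\STATE append the policy $\sigma_{u+1+m|u+1}=\pi_{u+1+m}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Updating the plan takes $O(m|X||S|)$ arithmetic operations. Our main result is as follows.

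\begin{theorem}\label{thm:main}
Suppose $0<\Lambda<1$. There are constants $c,K>0$, depending only on $P$, such that for all $m\ge0$ and $T\ge2$,
\[
c\big(\sqrt T+\Lambda^mT\big)\ \le\ \Reg_m(T)\ \le\ K\big(\sqrt T\ln^{3/2}T+(m+1)^K\Lambda^mT\big).
\]
\end{theorem}

The last term is bounded by a constant once $m\ge2\ln T/\ln(1/\Lambda)$. The two sides therefore differ by a factor polylogarithmic in $T$, uniformly in $m$. The remaining values of $\Lambda$ behave differently.

\begin{theorem}\label{thm:ends}
If $\Lambda=0$, then $\Reg_m(T)\le K\sqrt{T\ln T}$ for all $m\ge n$ and $T\ge2$. If $\Lambda=1$, then for all $m\ge0$,
\[
\frac c{m+1}\le\liminf_{T\to\infty}\frac{\Reg_m(T)}T\le\limsup_{T\to\infty}\frac{\Reg_m(T)}T\le\frac K{m+1}.
\]
\end{theorem}

\subsection{Proof Idea for Theorem~\ref{thm:main}}

For any $\mu\in\Delta_M$, the adversary can charge the algorithm $\|p_t-\mu\|$ in each period. So the algorithm must produce the marginal $\mu$ while being nearly independent of its past at lag $m$. If $\mu$ comes from a deterministic policy, it has no freedom, and the dependence is of order $\lambda^m$. Next, let $\mu$ put a small mass $w$ on a set that it leaves slowly. The probability of being in that set at both times $t$ and $t+m$ is at least of order $w\rho^m$, whereas independence requires $w^2$. Taking $w$ to be a small multiple of $\rho^m$ gives a gap of order $\rho^{2m}$.

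For the upper bound, the response is linear in an innovation of mean zero. The plans are thus martingales, and the forecast is exactly $q_{t|t-m}$. We must make the final residual $\zeta_m$ small while keeping all probabilities nonnegative. During the first $L$ steps, ordinary mixing makes the innovation small enough to steer. From then on we route it through a deterministic policy, so that it decays like $\gamma^j$. In the last $n$ steps it is small enough for every pair of mass about $\gamma^m$ or more to help cancel it.

Two errors survive. The first lies on these heavy pairs but cannot be influenced through them, and it decays like $\lambda^m$. The second passes through the light pairs. It is small both because those pairs are rare and because it has decayed, which gives $\gamma^m\cdot\gamma^m$. The details are in Appendices~\ref{app:upper} and~\ref{app:lower}. The other theorems are proved in Appendix~\ref{app:rest}.

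\section{The Value of Reacting to One's Own Trajectory}

\subsection{Algorithms Driven by the Rewards}

Call an algorithm \emph{reward-driven} if it draws $a_t$ from $\sigma_t(\cdot|s_t)$, where the policy $\sigma_t$ is a deterministic function of $r_1,\dots,r_{t-1}$. This includes \textsc{MDP-E}, \textsc{MDP-RFTL}, and exact mirror descent on $\Delta_M$. Against an oblivious adversary the restriction costs nothing, since Markov policies can reproduce the marginals of any strategy \cite{ds}. Against a delayed adversary it can cost almost everything.

\begin{theorem}\label{thm:sep}
(a) Suppose $\Lambda<1$. Let $\pi$ be a policy such that $P^\pi$ is irreducible and has an eigenvalue $z\ne1$. For every reward-driven algorithm, some adversary of delay $m$ forces $R(T,\pi)\ge c|z|^mT-K$. Here the constants may also depend on $\pi$.

(b) For every $\eps>0$ there are an MDP satisfying the hypotheses of \cite{cwx} and delays $m=m(T)$ for which $\Reg_m(T)=O(\sqrt T\ln^{3/2}T)$, while every reward-driven algorithm has worst-case regret $\Omega(T^{1-\eps})$.
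\end{theorem}

\subsection{Constant Delay and the Shrunk Benchmark}\label{sec:const}

The lower bound in Theorem~\ref{thm:main} uses occupancy measures on or near the boundary of $\Delta_M$. The shrunk set $\Delta_{M,\delta}=\{\mu\in\Delta_M:\mu\ge\delta\}$ of \cite{cwx} excludes them, and only one obstruction remains.

\begin{definition}
An \emph{uncontrollable mode} is a nonconstant $f:S\to\mathbb C$ such that, for some $z\ne0$, we have $\sum_{s'}P(s'|s,a)f(s')=zf(s)$ for all $(s,a)\in X$.
\end{definition}

\begin{theorem}\label{thm:const}
Suppose $\Lambda<1$, $\delta>0$ and $\Delta_{M,\delta}\ne\emptyset$. Measure regret only against policies with $\mu^\pi\in\Delta_{M,\delta}$.

(a) If there is no uncontrollable mode and $m\ge K\ln(1/\delta)$, then \textsc{Hidden-RFTL} with $\mathcal D=\Delta_{M,\delta}$ has regret at most $K(m\sqrt{T\ln T}+m^2\ln T)$ for all $T\ge2$.

(b) If there is an uncontrollable mode, the minimax regret is $\Omega(T)$ for every fixed $m$.
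\end{theorem}

For Lebesgue-almost every $P$, all transition probabilities are positive and the difference between the transition matrices of two actions has rank $n-1$. The kernel of that difference then consists of the constants, so (a) applies. For almost every $P$, the uniform policy also has a nonsingular transition matrix. By Theorem~\ref{thm:sep}(a), when $\delta$ is small, reward-driven algorithms have linear regret against the same benchmark at every fixed delay.

\section{Conclusion}

The cost of facing a delayed adaptive adversary is determined by the deterministic policies of the MDP, through $\Lambda=\max\{\lambda,\rho^2\}$. The rate is attained by cancelling innovations, and it can be far out of reach for reward-driven algorithms. Our algorithm needs to know the delay, and we have not bounded its constants polynomially in $|S|$ and $|A|$. It remains open whether comparable guarantees are possible with computation independent of $|S|$, as in the large scale setting of \cite{cwx}.

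\begin{thebibliography}{99}\small
\bibitem{ahr} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. \emph{COLT}, 2008.
\bibitem{ats} S.~Apers, F.~Ticozzi, and A.~Sarlette. Lifting Markov chains to mix faster: Limits and opportunities. arXiv:1705.08253, 2017.
\bibitem{adt} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. \emph{ICML}, 2012.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{clp} F.~Chen, L.~Lov\'asz, and I.~Pak. Lifting Markov chains to speed up mixing. \emph{STOC}, 1999.
\bibitem{ds} C.~Derman and R.~Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{dgs} T.~Dick, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning in Markov decision processes with changing cost sequences. \emph{ICML}, 2014.
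\bibitem{dubins} L.~Dubins. A discrete evasion game. In \emph{Contributions to the Theory of Games III}, 1957.
\bibitem{ekm} E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Math. Oper. Res.}, 34(3), 2009.
\bibitem{gkm} P.~Goulart, E.~Kerrigan, and J.~Maciejowski. Optimization over state feedback policies for robust control with constraints. \emph{Automatica}, 42(4), 2006.
\bibitem{hibbard} M.~Hibbard, Y.~Savas, B.~Wu, T.~Tanaka, and U.~Topcu. Unpredictable planning under partial observability. arXiv:1903.07665, 2019.
\bibitem{lkg} N.~Li, I.~Kolmanovsky, and A.~Girard. Detection-averse optimal and receding-horizon control for Markov decision processes. arXiv:1908.07691, 2019.
\bibitem{lw} L.~Lov\'asz and P.~Winkler. Efficient stopping rules for Markov chains. \emph{STOC}, 1995.
\bibitem{ms} S.~Mannor and N.~Shimkin. The empirical Bayes envelope and regret minimization in competitive Markov decision processes. \emph{Math. Oper. Res.}, 28(2), 2003.
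\bibitem{puterman} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{cwx} A.~Rivera Cardoso, H.~Wang, and H.~Xu. Large scale Markov decision processes with changing rewards. arXiv preprint, May 2019.
\bibitem{sontag} E.~Sontag. \emph{Mathematical Control Theory}, second edition. Springer, 1998.
\bibitem{yms} J.~Y.~Yu, S.~Mannor, and N.~Shimkin. Markov decision processes with arbitrary reward processes. \emph{Math. Oper. Res.}, 34(3), 2009.
\bibitem{zlz} P.~Zhao, L.-F.~Li, and Z.-H.~Zhou. Dynamic regret of online Markov decision processes. arXiv:2208.12483, 2022.
\bibitem{zn} A.~Zimin and G.~Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. \emph{NIPS}, 2013.
\end{thebibliography}

\appendix

\section{Regret Analysis of Hidden-RFTL: Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

Throughout this appendix $\Lambda<1$. The targets can approach the boundary of $\Delta_M$, so we first need estimates that do not deteriorate when stationary probabilities are small.

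\begin{lemma}\label{lem:power}
Let $0<\beta\le1$, and let $H$ be a square matrix of order at most $n$ with $\|H\|\le2$ and spectral radius at most $\beta$. Then $\|H^k\|\le K(k+1)^n\beta^k$, where $K$ depends only on $n$ and $\beta$. If also $H\ge0$, and $w\ge0$ satisfies $wH\le w$, then $wH^k\le K(k+1)^n\beta^k\,w$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_{n'}$ be the eigenvalues, with multiplicity. Newton's interpolation formula and the Cayley--Hamilton theorem give
\[
H^k=\sum_{i<n'}h_{k-i}(z_1,\dots,z_{i+1})\prod_{l=1}^i(H-z_l\,\mathrm{Id}),
\]
where $h_j$ is the sum of all monomials of degree $j$, and $h_j=0$ for $j<0$. The $i$th coefficient has modulus at most $\binom ki\beta^{k-i}$. Expanding the products, $H^k=\sum_{i<n'}\theta_iH^i$ with $|\theta_i|\le K(k+1)^n\beta^k$. Both claims follow, the second because $0\le wH^i\le w$.
\end{proof}

\begin{lemma}\label{lem:mix}
There are constants $\beta\in(0,1)$, $K$ and $L_0$ such that the following hold for every policy $\pi$.
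\begin{enumerate}
\item[(i)] For each recurrent pair $(d,C)$, the spectral radius of $P^\pi_{S\setminus C}$ is at most $\rho$. In particular, every recurrent class of $\pi$ meets $C$.
\item[(ii)] The stationary distribution $\nu^\pi$ is unique, and $\|\pt_s(P^\pi)^k-\nu^\pi\|\le K\beta^k$ for all $s$ and $k$.
\item[(iii)] If $\pi$ has full support, then $(P^\pi)^{L_0}(s,s')\ge\nu^\pi(s')/(4n^2)$ for all $s,s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $U=S\setminus C$, and let $P^\pi_Uf=\theta f$, where $\theta$ is the spectral radius and $0\ne f\ge0$. Let $d'$ agree with $d$ on $C$ and maximize $\sum_{s'\in U}P(s'|s,a)f(s')$ at each $s\in U$. Then $(d',C)$ is a recurrent pair and $P^{d'}_Uf\ge\theta f$, so $\theta\le\rho$. A recurrent class inside $U$ would give $\theta=1$.

(ii) Take a recurrent class of $\pi$ and a deterministic policy $d$ that uses only actions in the support of $\pi$. The class contains a recurrent class $C$ of $d$. By (i), it is therefore the only recurrent class of $\pi$. It is aperiodic because $P^d_C$ is, as $\lambda<1$. So $1$ is a simple eigenvalue of $P^\pi$ and the others lie in the open unit disc. By continuity of eigenvalues and compactness of the set of policies, their moduli are at most some $\beta_0\in(0,1)$. Apply Lemma~\ref{lem:power} to $P^\pi-\one\nu^\pi$ and choose $\beta\in(\beta_0,1)$.

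(iii) By Assumption~\ref{ass}, $\nu=\nu^\pi$ is positive. The time reversal $\tilde P(s',s)=\nu(s)P^\pi(s,s')/\nu(s')$ is stochastic and has the same spectrum and stationary law as $P^\pi$. It thus satisfies the bound in (ii) as well. Choose $k\ge1$ with $K\beta^k\le1/(2n)$, and $s^*$ with $\nu(s^*)\ge1/n$. Then
\[
(P^\pi)^{2k}(s,s')\ge(P^\pi)^k(s,s^*)\,\frac{\nu(s')\tilde P^k(s',s^*)}{\nu(s^*)}\ge\frac{\nu(s')}{4n^2}.
\]
Take $L_0=2k$.
\end{proof}

The next lemma is the standard analysis of the logarithmic barrier. It applies to $\mathcal D=\Delta_M$ and to $\mathcal D=\Delta_{M,\delta}$.

\begin{lemma}\label{lem:rftl}
For every reward sequence, $\|\mu_{t+1}-\mu_t\|\le\eta$ and $e^{-\eta}\mu_t\le\mu_{t+1}\le e^\eta\mu_t$. For all $\mu\in\mathcal D$,
\[
\sum_{t=1}^T\langle\mu-\mu_t,r_t\rangle\le2+\frac{|X|\ln T}\eta+(m+1)\eta T.
\]
\end{lemma}

\begin{proof}
Let $N^2=\sum_x(\mu_{t+1}(x)-\mu_t(x))^2/(\mu_t(x)\mu_{t+1}(x))$. Adding the first-order optimality conditions of the two targets gives $N^2\le\eta\|\mu_{t+1}-\mu_t\|$. By Cauchy--Schwarz, $\|\mu_{t+1}-\mu_t\|\le N$. Hence $N\le\eta$. The multiplicative bound follows from $|\ln v|\le|v-1|/\sqrt v$.

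Put $\mu'=(1-1/T)\mu+\mu_1/T$. The target $\mu_{t+m+1}$ is the regularized leader after $r_1,\dots,r_t$. The be-the-leader inequality \cite[Lemma 3.1]{cbl} therefore gives
\[
\sum_t\langle\mu'-\mu_{t+m+1},r_t\rangle\le\frac1\eta\sum_x\ln\frac{\mu_1(x)}{\mu'(x)}\le\frac{|X|\ln T}\eta .
\]
Finally, $\|\mu-\mu'\|\le2/T$ and $\|\mu_{t+m+1}-\mu_t\|\le(m+1)\eta$.
\end{proof}

We now fix an epoch, number its periods from $1$, and condition on the history up to its first state. This fixes $\bar\mu$ and everything computed from it. Call a policy $\sigma$ \emph{close} if $e^{-1/m}\bar\pi\le\sigma\le e^{1/m}\bar\pi$. Since $(D+m)\eta\le1/(4m)$, Lemma~\ref{lem:rftl} shows that all targets used in the epoch satisfy
\begin{equation}\label{eq:targets}
|\ln(\pi_t/\bar\pi)|\le1/(2m).
\end{equation}
Let $c_0=1/(12n^2)$. If $H$ is a product of $L_0$ transition matrices of close policies, then Lemma~\ref{lem:mix}(iii) and $L_0\le m$ give
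\begin{equation}\label{eq:doeblin}
H\ge c_0\one\bar\nu,\qquad\text{and hence}\quad\|vH\|\le(1-c_0)\|v\|\ \text{ whenever }v\one=0.
\end{equation}
We record two more facts. By the definition of $b_x$,
\begin{equation}\label{eq:key}
\xi P=\xi BQ+\sum_{x\in X}\xi(x)b_x\qquad\text{for all }\xi\in\mathbb R^X.
\end{equation}
Since $(d,C_1)$ is a recurrent pair, $Q-\one\nu^d$ has spectral radius at most $\max\{\lambda,\rho\}\le\gamma$. By Lemma~\ref{lem:power},
\begin{equation}\label{eq:Q}
\|vQ^k\|\le Km^n\gamma^k\|v\|\qquad\text{whenever }v\one=0\text{ and }k\le m.
\end{equation}
Note also that $\xi_jB=\zeta_j$ in \eqref{eq:response}, and that every $\zeta_j$ has sum zero.

\begin{lemma}\label{lem:valid}
If $m_0$ is large enough, the algorithm is well defined, its plans satisfy \eqref{eq:plan}, and all their policies are close. Moreover, $p_t=q_{t|t-m}$ for every period $t>m$ of the epoch.
\end{lemma}

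\begin{proof}
We show by induction on $u$ that \eqref{eq:plan} holds and that
\begin{equation}\label{eq:invariant}
|\ln(\sigma_{t|u}/\pi_t)|\le(u+m-t)/(2m^2)\qquad(u\le t\le u+m).
\end{equation}
Together with \eqref{eq:targets}, this implies closeness. The case $u=1$ is immediate. Assume the claim for $u$.

We first bound the response. By \eqref{eq:doeblin} and the choice of $L$,
\[
\|\zeta_L\|\le2(1-c_0)^{L/L_0}\le2m^{-2n-4}.
\]
Let $U=S\setminus C_1$, and let a superscript $U$ denote restriction to $U$. For $L\le j<J$, the set $C_1$ is closed under $\tilde\sigma_j$, and $\tilde\sigma_j\le e^{1/m}\bar\pi$ on $U$. Therefore
\begin{equation}\label{eq:U}
|\zeta_j^U|\le e\,|\zeta_L^U|\,(P_U^{\bar\pi})^{j-L}\qquad(L\le j\le J).
\end{equation}
Lemmas~\ref{lem:power} and~\ref{lem:mix}(i) give $\|\zeta_j^U\|\le Km^n\gamma^{j-L}\|\zeta_L\|$. By \eqref{eq:key}, for $L\le j<J$ the vector $\zeta_{j+1}-\zeta_jQ$ has sum zero and norm at most $2\|\zeta_j^U\|$. Unrolling and using \eqref{eq:Q}, we get $\|\zeta_j\|\le Km^{2n+1}\gamma^{j-L}\|\zeta_L\|$ for $L\le j\le J$. In the last $n$ steps $\|\xi_j\|\le K\|\zeta_J\|$. Hence
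\begin{equation}\label{eq:small}
\|\xi_j\|\le Km^{-3}\gamma^{j-L}\qquad(L\le j<m).
\end{equation}

Let $t=u+1+j$ with $j\ge L$. By \eqref{eq:doeblin}, $q_{t|u}\ge c\bar\mu$. At states of $Z_j$, the response $\xi_j$ is supported on $\operatorname{supp}\mu^{(1)}$ if $j<J$, and on $E$ if $j\ge J$. In both cases \eqref{eq:heavy} gives $\bar\mu\ge c\gamma^{j-L}$ on these pairs. For large $m_0$, \eqref{eq:small} now yields
\begin{equation}\label{eq:safe}
|\xi_j|\le q_{t|u}/(8m^2)\qquad\text{on }Z_j\times A.
\end{equation}

Next we check, in increasing order of $j\ge0$, that $q_{t|u}+\xi_j$ is a distribution. Its state marginal $y_{t|u}+\zeta_j$ equals $\pt_{s_{u+1}}$ if $j=0$, and $q_{t-1|u+1}P$ otherwise. So the marginal is a distribution, and it is the one required by \eqref{eq:plan}. Outside $Z_j$ it is split among the actions by the old policy. On $Z_j$, \eqref{eq:safe} shows that all entries stay positive, and that the logarithm of the policy changes by at most $\ln\frac{8m^2+1}{8m^2-1}\le1/(2m^2)$. This proves \eqref{eq:invariant} for $u+1$.

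Finally, $\E[\zeta_0|\F_u]=0$, and each $\xi_j$ is the image of $\zeta_0$ under an $\F_u$-measurable linear map. Thus $\E[q_{t|u+1}|\F_u]=q_{t|u}$ for $t-m\le u<t$. Since $q_{t|t}=\Pr(x_t=\cdot\mid\F_t)$, the last claim follows.
\end{proof}

The main estimate concerns the part of an innovation that is left after $m$ steps. Let $\ell=\lceil m\ln\gamma/\ln\beta\rceil$, so that $\beta^\ell\le\gamma^m$ and $\ell\le Km$.

\begin{lemma}\label{lem:residual}
In every period $u>\ell$ of the epoch, $\E\|\zeta_m\|\le m^K\gamma^{2m}$.
\end{lemma}

\begin{proof}
\emph{Step 1: innovations are small at rare states.} The policies played are close, so
\[
\Pr(s_u=\cdot)\le e^{\ell/m}\Pr(s_{u-\ell}=\cdot)(P^{\bar\pi})^\ell,
\]
and likewise for $s_{u+1}$. For $j<m$ and $t=u+1+j$ we have $\zeta_j=y_{t|u+1}-y_{t|u}$. Since the planned policies are also close,
$|\zeta_j|\le e\,\pt_{s_{u+1}}(P^{\bar\pi})^j+e\,\pt_{s_u}(P^{\bar\pi})^{j+1}$.
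Taking expectations and using Lemma~\ref{lem:mix}(ii), we obtain
\begin{equation}\label{eq:rare}
\E|\zeta_j(s)|\le K(\bar\nu(s)+\gamma^m)\qquad(s\in S,\ j<m).
\end{equation}

\emph{Step 2: the response outside $E$.} Put $\omega_j=\sum_{x\notin E}|\xi_j(x)|$. We claim that
\begin{equation}\label{eq:omega}
\E\,\omega_j\le Km^n\gamma^{m+j-2L}\qquad(j<J).
\end{equation}
For $j<L$, \eqref{eq:rare} gives $\E|\xi_j(x)|\le K(\bar\mu(x)+\gamma^m)$. By \eqref{eq:heavy}, $\E\,\omega_j\le K\gamma^{m-L}$, which suffices. For $L\le j<J$, only states in $U$ contribute to $\omega_j$. Stationarity gives $\bar\nu^UP_U^{\bar\pi}\le\bar\nu^U$. Combining \eqref{eq:U}, \eqref{eq:rare} at index $L$, and both parts of Lemma~\ref{lem:power}, we get
\[
\E|\zeta_j(s)|\le Km^n\gamma^{j-L}(\bar\nu(s)+\gamma^m)\qquad(s\in U).
\]
Multiply by $e\,\bar\pi(a|s)$, sum over $(s,a)\notin E$, and use \eqref{eq:heavy}. This proves \eqref{eq:omega}.

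\emph{Step 3: the distance to $W$.} Let $v_j=\sum_{x\notin E}\xi_j(x)b_x$. This vector has sum zero and norm at most $2\omega_j$. By \eqref{eq:key} and the invariance of $W$,
\begin{equation}\label{eq:mod}
\zeta_J\equiv\zeta_0Q^J+\sum_{j<J}v_jQ^{J-1-j}\pmod W.
\end{equation}
Since $\gamma^{-L}\le m^K$, \eqref{eq:Q} and \eqref{eq:omega} bound the expected norm of the sum by $m^K\gamma^{2m}$.

For the first term, fix $s^*\in C_1$ and write $\zeta_0=\sum_s\zeta_0(s)(\pt_s-\pt_{s^*})$. If $s\notin C$, then $\E|\zeta_0(s)|\le K\gamma^{m-L}$ by \eqref{eq:rare} and \eqref{eq:heavy}. By \eqref{eq:Q}, these states contribute at most $m^K\gamma^{2m}$ in expected norm.

Now let $s\in C_i$ with $i\in I$. By Lemma~\ref{lem:mix}(i) there is $s'\in C_i\cap C_1$. Then $\pt_s-\pt_{s^*}=(\pt_s-\pt_{s'})+(\pt_{s'}-\pt_{s^*})$, and each summand has sum zero and is supported on one of the classes indexed by $I$. Let $v$ be such a vector, supported on $C_i$. The policy $d_i$ keeps $C_i$ closed and uses only pairs of $E$ there. So \eqref{eq:key} gives
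\[
vQ^J\equiv v(P^{d_i})^J\pmod W.
\]
Since $\lambda\le\gamma^2$, Lemma~\ref{lem:power}, applied to $P^{d_i}_{C_i}$ minus its stationary projection, bounds the norm of the right side by $Km^n\gamma^{2J}$. As $|\zeta_0(s)|\le1$, we conclude that $\E\operatorname{dist}(\zeta_J,W)\le m^K\gamma^{2m}$.

\emph{Step 4: cancellation.} The last $n$ steps of \eqref{eq:response} define a linear map $\zeta_J\mapsto\zeta_m$ of norm at most $K$. If $\zeta_J=w\in W$, all later vectors are supported on $C$ and satisfy $\zeta_{j+1}=\zeta_jQ+wG_{j-J}P$. Then $\zeta_m=0$ by \eqref{eq:cancel}. Hence $\|\zeta_m\|\le K\operatorname{dist}(\zeta_J,W)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
In a fixed epoch, let $\zeta_m^{(u)}$ be the residual of period $u$, and put $w_t=y_{t|t-m}-\nu_t$ for $t>m$. Since $\sigma_{t|t-m}=\pi_t$, Lemma~\ref{lem:valid} gives $\|p_t-\mu_t\|=\|w_t\|$. The update of the plan and the identity $\nu_tP^{\pi_t}=\nu_t$ give
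\[
w_{t+1}=w_tP^{\pi_t}+\zeta_m^{(t-m)}+(\nu_t-\nu_{t+1}).
\]
All these vectors have sum zero, so \eqref{eq:doeblin} and Lemma~\ref{lem:rftl} imply
\[
\sum_{t>m}\|w_t\|\le\frac{L_0}{c_0}\Big(2+D\eta+\sum_u\|\zeta_m^{(u)}\|\Big).
\]
For $t\le m$ we use $\|p_t-\mu_t\|\le2$. For $u\le\ell$ we use $\|\zeta_m^{(u)}\|\le2$, which holds because the residual is a difference of two distributions. Thus, over one epoch,
\[
\sum_t\E\|p_t-\mu_t\|\le Km+K\sum_{u>\ell}\E\|\zeta_m^{(u)}\|.
\]

Return to the original numbering of periods. By \eqref{eq:forecast},
\begin{equation}\label{eq:decomp}
R(T,\pi)\le\sum_t\|\mu_t^\pi-\mu^\pi\|+\E\sum_t\langle\mu^\pi-\mu_t,r_t\rangle+\sum_t\E\|\mu_t-p_t\|.
\end{equation}
Lemma~\ref{lem:mix}(ii) bounds the first sum by $K$, and Lemma~\ref{lem:rftl} bounds the second when $\mu^\pi\in\mathcal D$. There are $\lceil T/D\rceil$ epochs. Substituting the values of $D$ and $\eta$,
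\begin{equation}\label{eq:final}
R(T,\pi)\le K\big(m\sqrt{T\ln T}+m^2\ln T\big)+K\sum_{\text{epochs}}\ \sum_{u>\ell}\E\|\zeta_m^{(u)}\|.
\end{equation}
By Lemma~\ref{lem:residual}, the last term is at most $m^K\Lambda^mT$.

Let $m_1=\max\{m_0,\lceil\ln T/\ln(1/\Lambda)\rceil\}$. For $m_0\le m\le m_1$, \eqref{eq:final} is the desired bound. For $m>m_1$, the adversary also has delay $m_1$, so we run the algorithm with $m_1$ and use $m_1^K\Lambda^{m_1}T\le K\sqrt T$. For $m<m_0$, the trivial bound $2T$ suffices after increasing $K$.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

Fix an algorithm and $\mu=\nu\otimes\pi\in\Delta_M$. The adversary \emph{aimed at $\mu$} plays $r_t=\operatorname{sign}(\mu-p_t)$. This is well defined by induction, because the law of $(x_1,\dots,x_t)$ depends only on the rules for $r_1,\dots,r_{t-1}$. It has delay $m$. Put $\eps_t=\E\|p_t-\mu\|$. By \eqref{eq:forecast}, for every policy $\pi'$,
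\begin{equation}\label{eq:aim}
R(T,\pi')\ge\sum_{t=1}^T\eps_t-\sum_{t=1}^T\|\mu_t^{\pi'}-\mu\|.
\end{equation}
If $\Lambda<1$ and $\pi'=\pi$, the last sum is at most $K$ by Lemma~\ref{lem:mix}(ii), uniformly in $\mu$. By convexity, the unconditional law of $x_t$ is within $\eps_t$ of $\mu$.

For $f:S\to\mathbb C$ and $z\in\mathbb C$, let $g=Pf-zBf$, a function on $X$. Telescoping gives
\begin{equation}\label{eq:tele}
\E[f(s_{t+m})|\F_t]=z^mf(s_t)+\sum_{k=0}^{m-1}z^{m-1-k}\,\E[g(x_{t+k})|\F_t].
\end{equation}
Write $\Sigma_m(\theta)=\sum_{k=0}^m\theta^k$.

\begin{lemma}\label{lem:eigen}
Suppose $|f|\le1$, $|z|\le1$, $\nu f=0$, and $\E\big|\E[g(x_t)|\F_t]\big|\le2\eps_t$ for all $t$. Then
\[
\sum_{t=1}^T\eps_t\ge\frac{(\nu|f|)\,|z|^m(T-m)}{3\Sigma_m(|z|)}.
\]
\end{lemma}

\begin{proof}
The left side of \eqref{eq:tele} has expected modulus at most $\eps_{t+m}$, and $\E|f(s_t)|\ge\nu|f|-\eps_t$. Hence
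\[
|z|^m(\nu|f|-\eps_t)\le\eps_{t+m}+2\sum_{k<m}|z|^{m-1-k}\eps_{t+k}.
\]
Sum over $1\le t\le T-m$.
\end{proof}

The next two lemmas account for the two terms in $\Lambda$. They also hold when $\Lambda=1$.

\begin{lemma}\label{lem:lambda}
If $\lambda>0$, there is $\mu\in\Delta_M$ for which $\sum_t\eps_t\ge c\lambda^m(T-m)/\Sigma_m(\lambda)$.
\end{lemma}

\begin{proof}
Take a recurrent pair $(d,C)$ and an eigenvalue $z\ne1$ of $P^d_C$ with $|z|=\lambda$. Let $\mu$ be the stationary law of the pair. Let $f$ be an eigenfunction with $\max|f|=1$, extended by zero outside $C$. Then $\nu f=0$ and $\nu|f|>0$. The function $g$ vanishes on $\operatorname{supp}\mu$ and is bounded by $2$. Since $\Pr(x_t\notin\operatorname{supp}\mu)\le\eps_t$, Lemma~\ref{lem:eigen} applies.
\end{proof}

\begin{lemma}\label{lem:rho}
If $\rho>0$, then for each $m$ there is $\mu\in\Delta_M$ for which $\sum_t\eps_t\ge c\rho^{2m}(T-m)/\Sigma_m(\rho)$.
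\end{lemma}

\begin{proof}
Take a recurrent pair $(d,C)$ attaining $\rho$, and $V\subseteq S\setminus C$ such that $P^d_V$ is irreducible with spectral radius $\rho$. Let $f$ be its Perron eigenfunction, with maximum $1$ and minimum $b>0$ on $V$, extended by zero. Use $z=\rho$, and let $Y=\{(s,a):s\in V,\ a\ne d(s)\}$. Then $g\ge0$ outside $Y$ and $g\ge-1$ on $Y$.

Consider the policy that follows $d$ on $V$ and is uniform elsewhere. By Assumption~\ref{ass}, it reaches $V$ from every state. So it has a stationary law $\mu'\in\Delta_M$ with $\theta=\mu'(V\times A)>0$ and $\mu'(Y)=0$. Let $\alpha=b\rho^m/2$, and let $\mu$ be the mixture that gives weight $\alpha$ to $\mu'$ and weight $1-\alpha$ to the stationary law of $(d,C)$. Then $\mu(Y)=0$ and $\nu f\le\nu(V)=\alpha\theta\le\alpha$.

On the event $s_t\in V$ we have $\rho^mf(s_t)\ge2\alpha$, so \eqref{eq:tele} implies
\[
2\alpha\le\alpha+\|p_{t+m}-\mu\|+\sum_{k<m}\rho^{m-1-k}\Pr(x_{t+k}\in Y\mid\F_t).
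\]
This event has probability at least $\alpha\theta-\eps_t$, and $\Pr(x_{t+k}\in Y)\le\eps_{t+k}$. Integrating over the event gives
\[
\alpha(\alpha\theta-\eps_t)\le\eps_{t+m}+\sum_{k<m}\rho^{m-1-k}\eps_{t+k}.
\]
Summing over $1\le t\le T-m$, we get $\alpha^2\theta(T-m)\le2\Sigma_m(\rho)\sum_t\eps_t$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Give one action an independent random sign as its reward in each period, and give all other actions the opposite sign. Every algorithm earns zero on average, while the best constant action earns at least $\sqrt{T/2}$ on average by Khintchine's inequality. So $\Reg_m(T)\ge\sqrt{T/2}$.

When $\Lambda<1$, the quantities $\Sigma_m(\lambda)$, $\Sigma_m(\rho)$ and $m\Lambda^m$ are bounded. Lemmas~\ref{lem:lambda} and~\ref{lem:rho} and \eqref{eq:aim} then give $\Reg_m(T)\ge c\Lambda^mT-K$. Since $\Reg_m(T)\ge1$, the additive constant can be absorbed.
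\end{proof}

\section{Proofs of Theorems~\ref{thm:ends}, \ref{thm:sep} and~\ref{thm:const}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
Suppose $\Lambda=0$. Every deterministic policy then has characteristic polynomial $z^{n-1}(z-1)$. The determinant is linear in each row, so the same is true of every policy. Hence $(P^\pi)^n=\one\nu^\pi$. It suffices to treat $m=n$. Play the policies $\pi_t$ of \eqref{eq:rftl} with $\eta=\sqrt{\ln T/T}$. For $t>n$, the policies up to $\pi_t$ are $\F_{t-n}$-measurable, so
\[
p_t=(\pt_{s_{t-n}}P^{\pi_{t-n}}\cdots P^{\pi_{t-1}})\otimes\pi_t .
\]
By Lemma~\ref{lem:rftl}, each matrix here is within $K\eta$ of $P^{\pi_t}$. Thus $\|p_t-\mu_t\|\le K\eta$, and \eqref{eq:decomp} gives the claim.

Suppose $\Lambda=1$. Lemma~\ref{lem:lambda} or~\ref{lem:rho} gives $\mu$ with $\sum_t\eps_t\ge c(T-m)/(m+1)$. By Assumption~\ref{ass}, there is a fully supported $\mu'\in\Delta_M$ within $c/(2m+2)$ of $\mu$, and its policy $\pi'$ satisfies $\mu_t^{\pi'}\to\mu'$. The lower bound follows from \eqref{eq:aim}.

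For the upper bound we may assume $1\le m\le T$. Take a grid of at most $T^K$ policies that approximates every policy within $T^{-2}$ in $\ell_1$ at each state. Replacing a policy by its grid point changes its total reward by at most $1$. Divide time into blocks of length $m$, and run exponential weights on the grid with block gains $\sum_t\langle\mu_t^\pi,r_t\rangle$. For $N$ experts, $k$ rounds and gains in $[-m,m]$, its regret is at most $m\sqrt{2k\ln N}$ on every sequence \cite[Theorem 2.2]{cbl}. Here this is at most $K\sqrt{mT\ln T}$.

At the start of a block, draw a fresh policy $\pi$ from the weights, and join its law by a stopping rule in the spirit of \cite{lw}. Let $H$ be the $k_0$-step transition matrix of the uniform policy, with $k_0$ chosen so that all its entries are at least some $c_1>0$. A trial starting in state $s$ at time $t$ plays uniformly for $k_0$ steps and reaches some $s'$. It is declared a success with probability $c_1(\mu^\pi_{t+k_0}B)(s')/H(s,s')$. Repeat trials until the first success, and then follow $\pi$ for the rest of the block.

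Whatever the past, a trial succeeds with probability $c_1$, and on success the state has exactly its law under $\pi$. So, given $\pi$ and the history at the start of the block, the law of $x_t$ after $j$ steps is within $2(1-c_1)^{\lfloor j/k_0\rfloor}$ of $\mu_t^\pi$. That history determines all rewards of the block. The expected additional loss is therefore at most $2k_0/c_1$ per block, and $\Reg_m(T)\le K(T/m+\sqrt{mT\ln T})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(a) Aim at $\mu=\mu^\pi$, and let $P^\pi f=zf$ with $\max|f|=1$. Then $\nu f=0$, $\nu|f|>0$, and
\[
\big|\E[g(x_t)|\F_t]\big|\le\|\sigma_t(\cdot|s_t)-\pi(\cdot|s_t)\|.
\]
The policy $\sigma_t$ is a function of earlier rewards, so it is $\F_{t-m}$-measurable. Hence $p_t=y\otimes\sigma_t$ with $y=p_tB$. The expectation of the right side is therefore
\[
\E\|p_t-y\otimes\pi\|\le\E\|p_t-\mu\|+\E\|y-\nu\|\le2\eps_t.
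\]
Since $|z|<1$, Lemma~\ref{lem:eigen} and \eqref{eq:aim} give the claim.

(b) Consider a server with states $0,1,\dots,k$, where $k\ge2$. From a state $i\ge1$, both actions lead to $i-1$. At state $0$, one action idles there. The other accepts a job and moves to a random state $N$ with $\Pr(N\ge i)=\binom kik^{-i}$. These numbers are nonincreasing in $i$ and start at $1$, so they define a distribution.

If the jump from $0$ has tail probabilities $\theta_i$, the characteristic polynomial of this companion matrix is $(z-1)\sum_{i=0}^k\theta_iz^{k-i}$. For the policy that accepts with probability $\alpha$, it is
\[
(z-1)\big[(1-\alpha)z^k+\alpha(z+1/k)^k\big].
\]
Taking $\alpha\in\{0,1\}$ shows that $\lambda=1/k$ and $\rho=0$. For $\alpha=1/2$ the chain is irreducible and has the eigenvalue $1/(k(\omega-1))$, where $\omega$ is a $k$th root of $-1$ nearest to $1$. Since $|\omega-1|\le4/k$, this eigenvalue has modulus at least $1/4$.

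Now modify the MDP so that each transition is replaced, with probability $1/2$, by a jump to state $0$. This halves all eigenvalues other than $1$, and it makes every policy contract by a factor $1/2$. The hypotheses of \cite{cwx} hold, $\Lambda=1/(2k)$, and (a) applies with $|z|\ge1/8$. Take $m=\lceil\ln T/\ln(2k)\rceil$. Theorem~\ref{thm:main} gives $\Reg_m(T)=O(\sqrt T\ln^{3/2}T)$, while (a) gives regret $\Omega(T^{1-\ln8/\ln(2k)})$ for reward-driven algorithms. Choose $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
(a) Since $\delta\le1/4$, a large $K$ ensures $m\ge m_0$ and $\gamma^{m-L}<\delta$. As $\bar\mu\ge\delta$, \eqref{eq:heavy} gives $E=X$ in every epoch. Then \eqref{eq:mod} reads $\zeta_J\equiv\zeta_0Q^J\pmod W$.

We claim that $Q$ is nilpotent on the space of zero-sum vectors modulo $W$. Otherwise it has an eigenvalue $z$ there with $0<|z|\le\gamma$. A corresponding eigenfunctional has the form $v\mapsto vf$, where $f:S\to\mathbb C$ is nonconstant, $b_xf=0$ for all $x\in X$, and $Qf-zf$ is constant. Since $z\ne1$, we can add a constant to $f$ so that $Qf=zf$. The equations $b_xf=0$ then say that $f$ is an uncontrollable mode, a contradiction.

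Since $J\ge n$, it follows that $\zeta_J\in W$. By Step 4 of Lemma~\ref{lem:residual}, every residual $\zeta_m$ is exactly zero. The bound is now \eqref{eq:final}.

(b) Let $f$ be an uncontrollable mode with multiplier $z$ and $\max|f|=1$. Lemma~\ref{lem:mix}(ii) gives $|z|<1$. Aim at any $\mu\in\Delta_{M,\delta}$. Then $g=0$ and $\nu|f|>0$. Also $\nu f=\mu Pf=z\,\nu f$, so $\nu f=0$. Lemma~\ref{lem:eigen} and \eqref{eq:aim} give regret $\Omega(|z|^mT)-K$ for every algorithm.
\end{proof}

\end{document}
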